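\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathcal{I}}

\title{A short proof of Stephan's extension of disjunctive programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balas' formulation for a union of polyhedra couples the polyhedra by multipliers from a simplex. Stephan~\cite{Stephan10} replaced the simplex by an arbitrary 0/1-polytope and determined, by separate arguments, the vertices and the optimal solutions of the resulting polyhedron. We derive both descriptions from one identity. Instead of dividing a block of variables by its multiplier, we add to it the missing fraction of an optimal solution of its subproblem. This works for zero, fractional, and unit multipliers alike, and no point has to be decomposed into a convex combination. The identity also supplies a condition that is missing from the original optimality criterion for unbounded polyhedra.
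\end{abstract}

\section{Introduction}

A polyhedron $P=\{x\in\R^n\,|\,Ax\ge b\}$ is {\em pointed} if it has a vertex; in particular, it is then nonempty. A {\em 0/1-polytope} is the convex hull of a nonempty set of 0/1-vectors, and an {\em extension} of $P$ is a polyhedron that projects onto $P$. We use only two textbook facts, both about a single polyhedron $P\neq\varnothing$; see~\cite[Chapters~7 and~8]{Schrijver86}.
\begin{itemize}
\item[(F1)] A point is a vertex of $P$ if and only if it is the unique maximizer over $P$ of some linear function.
\item[(F2)] Either $w^Tx$ attains a maximum over $P$, and does so at a vertex if $P$ is pointed, or there is a vector $r$ with $Ar\ge0$ and $w^Tr>0$.
\end{itemize}

Consider finitely many polyhedra $P^i=\{x\in\R^n\,|\,A^ix\ge b^i\}$, $i\in\MI$, and a polytope $\Pi\subseteq\R^\MI$. Let $Q$ be the set of solutions $(x,\{x^i\}_{i\in\MI},\lambda)$ of
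\begin{equation}\label{eq:Q}
x=\sum_{i\in\MI}x^i,\qquad A^ix^i\ge\lambda_ib^i\quad(i\in\MI),\qquad\lambda\in\Pi.
\end{equation}
We call $x^i$ a {\em block} and $\lambda_i$ its {\em multiplier}. When $\Pi$ is the standard simplex, \eqref{eq:Q} is the formulation of Balas~\cite{Balas79} for optimizing over the union of the $P^i$. Kaibel and Loos~\cite{KL10} generalized that formulation in their branched polyhedral systems. Stephan~\cite{Stephan10} studied~\eqref{eq:Q} for 0/1-polytopes $\Pi$ as a model of two-level optimization, in which the optimal values over the $P^i$ become the weights of a problem over $\Pi$. His main result is the following.

\begin{Theorem}[{Stephan~\cite[Theorem~1.2]{Stephan10}}]\label{T:main}
Let the polyhedra $P^i$ be pointed, and let $\Pi$ be a 0/1-polytope.
\begin{itemize}
\item[(i)] The vertices of $Q$ are exactly those points of $Q$ for which $\lambda$ is a vertex of $\Pi$, the block $x^i$ is a vertex of $P^i$ whenever $\lambda_i=1$, and $x^i=0$ whenever $\lambda_i=0$.
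\item[(ii)] Let $w\in\R^n$ and $\bar w_i:=\sup\{w^Tx\,|\,x\in P^i\}$. The function $w^Tx$ is unbounded above on $Q$ if and only if some $\bar w_i$ is infinite. If it is bounded above, a point of $Q$ maximizes it if and only if
\begin{itemize}
\item[(a)] $\lambda$ maximizes $\bar w^T\lambda$ over $\Pi$,
\item[(b)] $\lambda_i^{-1}x^i$ maximizes $w^Tx$ over $P^i$ whenever $\lambda_i>0$, and
\item[(c)] $w^Tx^i=0$ whenever $\lambda_i=0$.
\end{itemize}
\end{itemize}
\end{Theorem}

Condition~(c) does not appear in~\cite{Stephan10}. It is automatic when the $P^i$ are bounded, but in general the criterion is false without it; see Section~\ref{Sec:2}.

Stephan proves~(i) by examining convex combinations, with three cases in each direction. The central step rescales the blocks by ratios of multipliers and treats the zero multipliers separately. He then proves~(ii) independently, by an analysis of the rays of $Q$ and two exchange arguments. This is the only earlier proof of the whole statement that we know.

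Closely related convex hull results have appeared since. Knueven, Ostrowski, and Wang~\cite{KOW18} extend Balas' result to polyhedra combined by indicator variables. Shafiee and K{\i}l{\i}n\c{c}-Karzan~\cite[Proposition~1]{SK23} allow conic constraints on the blocks. They also decompose $\lambda$ and rescale the blocks, in three cases. Their result implies that $\lambda$ is integral at each vertex of $Q$, which is the first step of~(i). Wei, G\'omez, and K\"u\c{c}\"ukyavuz~\cite[Theorem~3]{WGK22} obtain the closed convex hull for separable convex functions with indicator variables by a support function argument.

Like the last authors, we follow the classical strategy of optimizing an arbitrary linear function. The resulting optimal value is also familiar in convex geometry, as the support function of an $M$-sum~\cite{GHW13}. What shortens the proof is the substitution~\eqref{eq:z} below. It turns every block into a point of $P^i$ without division, so that all maximizers can be read off at once. Part~(ii) is then a special case, and the vertices in~(i) are the maximizers that are unique.

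\begin{proof}[Proof of Theorem~\ref{T:main}]
We omit the variable $x$, which is determined by the blocks. An arbitrary linear function on $Q$ then has the form
$$f=u^T\lambda+\sum_{i\in\MI}(w^i)^Tx^i.$$
Put $\bar w_i:=\sup\{(w^i)^Tx\,|\,x\in P^i\}$. The polyhedron $Q$ is nonempty, since it contains $(\{\lambda_ip^i\},\lambda)$ for all $\lambda\in\Pi$ and $p^i\in P^i$. If some $\bar w_i$ is infinite, then adding positive multiples of the vector $r$ from~(F2) to the block $x^i$ shows that $f$ is unbounded above.

Otherwise, fix an optimal vertex $p^i$ of each $P^i$, and for any point of $Q$ set
\begin{equation}\label{eq:z}
z^i:=x^i+(1-\lambda_i)p^i.
\end{equation}
Then $z^i\in P^i$, because $\lambda_i\le1$ gives $A^iz^i\ge\lambda_ib^i+(1-\lambda_i)b^i=b^i$. Substituting~\eqref{eq:z} into $f$ and using $(w^i)^Tp^i=\bar w_i$, we obtain
\begin{equation}\label{eq:id}
f=(u+\bar w)^T\lambda-\sum_{i\in\MI}\bigl(\bar w_i-(w^i)^Tz^i\bigr).
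\end{equation}
The terms of the sum are nonnegative, and for any $\lambda\in\Pi$ the feasible choice $x^i=\lambda_ip^i$ makes them all zero. Hence $f$ has the finite maximum $\max\{(u+\bar w)^T\lambda\,|\,\lambda\in\Pi\}$, and a point of $Q$ attains it if and only if
\begin{equation}\label{eq:opt}
\lambda\text{ is optimal for }u+\bar w\text{ over }\Pi,\text{ and each }z^i\text{ is optimal for }w^i\text{ over }P^i.
\end{equation}

(i) Each $P^i$ has a vertex, and the vertices of $\Pi$ are 0/1-vectors. So the claim says that the vertices of $Q$ are the points $(\{\bar\lambda_ip^i\},\bar\lambda)$ with $\bar\lambda$ a vertex of $\Pi$ and each $p^i$ a vertex of $P^i$. By~\eqref{eq:opt}, every $f$ that is bounded above has a maximizer of this form. By~(F1), therefore, every vertex of $Q$ has this form.

Conversely, given such a point, use~(F1) to choose $w^i$ with the unique maximizer $p^i$ over $P^i$. Then choose $u$ so that $u+\bar w$ has the unique maximizer $\bar\lambda$ over $\Pi$. Now~\eqref{eq:opt} reads $\lambda=\bar\lambda$ and $z^i=p^i$, that is, $x^i=\bar\lambda_ip^i$. The given point is thus the unique maximizer of $f$, and hence a vertex.

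(ii) Take $u=0$ and $w^i=w$ for all $i$. The claim on unboundedness was shown above. The first condition in~\eqref{eq:opt} is~(a). The second says that $w^Tx^i=\lambda_i\bar w_i$ for all $i$, which is~(b) and~(c), since $\lambda_i^{-1}x^i\in P^i$ for $\lambda_i>0$.
\end{proof}

The proof of the theorem is complete at this point. Section~\ref{Sec:2} determines when~(c) can be dropped, Section~\ref{Sec:3} treats the variant in which the polyhedra are given by extensions, and Section~\ref{Sec:4} contains closing remarks.

\section{A correction for blocks with multiplier zero}\label{Sec:2}

If $\lambda_i=0$, then~\eqref{eq:Q} lets $x^i$ range over the recession cone $\{r\,|\,A^ir\ge0\}$ of $P^i$, and conditions~(a) and~(b) say nothing about this block. For example, let $n=1$, $\MI=\{1,2\}$, $P^1=P^2=\{x\,|\,x\ge0\}$, and $w=-1$, and let $\Pi$ be the standard simplex. Then $\bar w=0$, and the maximum over $Q$ is $0$. The point of $Q$ with
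$$\lambda=(1,0),\qquad x^1=0,\qquad x=x^2=1$$
satisfies~(a) and~(b), but its objective value is $-1$.

Theorem~\ref{T:main} shows that~(a) and~(b) are always necessary. It also shows that they are sufficient at every point whose blocks with multiplier zero vanish, and in particular at every vertex. The next statement recovers the criterion as printed in~\cite{Stephan10} for all data for which it is true.

\begin{Corollary}
In the bounded case of Theorem~\ref{T:main}(ii), let $\MI_0$ be the set of indices $i$ such that $\lambda_i=0$ for some $\lambda$ satisfying~(a). Conditions~(a) and~(b) alone characterize the optimal points of $Q$ if and only if $w$ is orthogonal to the recession cone of $P^i$ for every $i\in\MI_0$. This holds, in particular, if all $P^i$ are polytopes.
\end{Corollary}

\begin{proof}
Under the orthogonality assumption, (a) implies~(c). If the assumption fails, there are a vector $\lambda$ satisfying~(a), an index $i$ with $\lambda_i=0$, and a vector $r$ with $A^ir\ge0$ and $w^Tr\neq0$. Put $x^i:=r$ and $x^j:=\lambda_jp^j$ for $j\neq i$, where $p^j$ is optimal over $P^j$. This point of $Q$ satisfies~(a) and~(b) but violates~(c), so it is not optimal. Finally, the recession cone of a polytope is $\{0\}$.
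\end{proof}

\section{A two-level formulation for polyhedra given by extensions}\label{Sec:3}

Stephan's formulation for the spanning tree approximation of Steiner trees uses a variant of part~(ii) with auxiliary variables, stated without proof in~\cite[Theorem~1.3]{Stephan10}. The same identity covers it. We write the optimality condition so that it accounts for the scaling of the blocks and for zero multipliers.

\begin{Theorem}
Let $\Theta$ be an extension, in variables $(\lambda,\mu)$, of a 0/1-polytope $\Pi$. For $i\in\MI$, let $Q^i=\{(x,y)\,|\,A^ix+B^iy\ge b^i\}$ be nonempty, and put $\bar w_i:=\sup\{w^Tx\,|\,(x,y)\in Q^i\}$. The linear program
$$\max\Bigl\{w^T\sum_{i\in\MI}x^i\;\Big|\;A^ix^i+B^iy^i\ge\lambda_ib^i\ \ (i\in\MI),\ \ (\lambda,\mu)\in\Theta\Bigr\}$$
is unbounded if and only if some $\bar w_i$ is infinite. Otherwise, a feasible point is optimal if and only if $(\lambda,\mu)$ maximizes $\bar w^T\lambda$ over $\Theta$ and $w^Tx^i=\lambda_i\bar w_i$ for all $i\in\MI$.
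\end{Theorem}

\begin{proof}
The variable $\mu$ serves only to certify that $\lambda\in\Pi$. The derivation of~\eqref{eq:opt} and of the unboundedness criterion does not require the blocks to have a common dimension. It also uses only that the $p^i$ are maximizers, not that they are vertices, and by~(F2) maximizers exist whenever the $\bar w_i$ are finite. Apply it to the polyhedra $Q^i$, with $u=0$ and $w^i=(w,0)$.
\end{proof}

\section{Conclusion}\label{Sec:4}

The substitution~\eqref{eq:z} splits any linear function on $Q$ into a linear function on $\Pi$ and one optimality gap for each $P^i$. Both parts of Stephan's theorem follow from this splitting. We make no claims here about the formulations for Gomory-Hu trees and $T$-cuts in~\cite{Stephan10}, which rest on separate arguments.

The integrality of $\Pi$ entered only in rephrasing~(i); elsewhere we needed just $0\le\lambda_i\le1$. For any nonempty polytope $\Pi\subseteq\R^\MI_+$, these bounds can be arranged by replacing $\lambda$ with $\lambda/M$ and $b^i$ with $Mb^i$ for large $M$. Part~(ii) therefore holds for all such $\Pi$, and the vertices of $Q$ are still the points $(\{\lambda_ip^i\},\lambda)$ formed from vertices of $\Pi$ and of the $P^i$. This makes explicit a generalization that Stephan mentions after his proof.

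\end{document}
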